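# Feature selection paths of group sparsity-based fusion regularized clustering: Exact characterization and exponential lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Group sparsity-based fusion regularized clustering (GSFRC) selects features through an $l_{2,p}$ term and an $l_q$ term with a common parameter $\gamma$. Experiments suggest that fewer features are selected as $\gamma$ grows. We determine what can be proved in this direction for global minimizers. Nonempty sets selected at two values of $\gamma$ always share a feature. For $d\ge3$ features, $p,q\in[0,1)$, and a positive weight on the $l_q$ term, this is the only restriction. Every finite sequence of pairwise intersecting sets is, for suitable data and fusion parameter, the complete selection path above a given value of $\gamma$, even with the conventional Gaussian nearest-neighbor weights. If no set is a singleton, the sequence can instead be placed on any prescribed grid. We also prove a dichotomy for the number of selected sets. It is polynomial if the regularizer only counts nonzero columns and entries. Otherwise it can reach $2^{d-2}$, half of the general upper bound for nonempty sets, with $2d-2$ observations on a unit-weight graph. The last bound also holds for the convex predecessors of GSFRC.

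**Keywords:** fusion regularized clustering; group sparsity; feature selection; regularization path; lower bound

**Mathematics Subject Classification:** 90C26, 90C31, 62H30

## 1. Introduction

Clustering high-dimensional data involves two decisions: which observations belong together, and which features matter. Fusion regularized clustering [1–3] makes the first by penalizing differences between centroids. To make the second as well, Wang et al. [4] added a group lasso penalty, and Chen et al. [5] added a sparse group lasso penalty. Xing, Kong, Wang, and Xiu [6] recently introduced a nonconvex version, GSFRC. For data $A\in\mathbb R^{n\times d}$, it reads

$$\min_X\ \frac12\|X-A\|_F^2+\alpha\sum_{(i,i')\in\mathcal E}\omega_{ii'}\|X_{i\cdot}-X_{i'\cdot}\|_2+\gamma\sum_{j=1}^d\Big((1-\eta)\beta_j^p\|X_{\cdot j}\|_2^p+\eta\|X_{\cdot j}\|_q^q\Big),\tag{1.1}$$

where $\alpha,\gamma,\beta_j>0$, $\eta\in[0,1]$, and $p,q\in[0,1)$. Taking $p=q=1$ gives the convex models of [4, 5]. Conventionally, $\mathcal E$ is the $k_0$-nearest-neighbor graph of the observations and

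$$\omega_{ii'}=\exp(-\phi\|A_{i\cdot}-A_{i'\cdot}\|_2^2).\tag{1.2}$$

We call an instance with this graph and these weights *standard*.

The parameter analysis in [6, Section 5.4] finds experimentally that the number of selected features falls as $\gamma$ grows. Similar behavior is reported in [4, Section 4.2]. A theorem to this effect would justify bisection over $\gamma$, and nested selected sets would justify discarding a feature once it has been dropped. Nestedness does hold when the columns decouple. For the scalar fused lasso, Friedman et al. [7] showed that the whole sparsity path is obtained by soft thresholding.

The Euclidean fusion term couples the columns. Hocking et al. [2] showed that it can split clusters as $\alpha$ grows, but that example concerns partitions rather than features. Exponentially long paths are known for parametric linear programs [8], support vector machines [9], and the lasso [10]. The lasso example relies on an adversarial design matrix, whereas (1.1) has an identity design and disjoint groups. We know of no earlier characterization of the feature paths of (1.1), and no earlier exponential lower bound on their length.

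Our contributions are threefold. They concern global minimizers, with all parameters other than $\gamma$ held fixed along the path.

1) We characterize the selection paths. For $d\ge3$, $p,q\in[0,1)$, and $\eta>0$, a finite sequence of nonempty sets occurs if and only if its members intersect pairwise. Standard instances suffice, for every $\phi>0$ and $k_0\ge3$ (Theorem 4.3).

2) Under the same conditions, we realize every such sequence without singletons on any prescribed grid of values of $\gamma$ (Theorem 4.5).

3) We show that a path selects at most $2^{d-1}$ nonempty sets, and polynomially many if $(1-\eta)p=\eta q=0$. In every other case, including the convex ones, it can select $2^{d-2}$ sets with $2d-2$ observations on a unit-weight graph. For $p,q<1$, standard instances with $O(d^4)$ observations do the same (Theorem 5.2).

Section 2 collects the tools, and Section 3 gives the necessary conditions. Section 4 constructs the paths, Section 5 studies their length, and Section 6 concludes.

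## 2. Preliminaries

This section introduces a weighted form of (1.1), recalls the scalar proximal operator, and shows that standard instances can imitate weighted models.

### 2.1. Notations and terminology

We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathbf 1_S$ for the indicator vector of $S$. We set $0^0=0$. The rows of $X$ are $x_i$, and $\mathcal S(X)=\{j:X_{\cdot j}\ne0\}$. The letters $c,C$ denote positive constants that do not depend on the limit being taken and may change from line to line.

A *weighted model* consists of a graph with positive integer vertex masses $n_i$, edge weights $w_{ii'}>0$, and data $A$. With $\langle X,Y\rangle_n=\sum_in_i\langle x_i,y_i\rangle$, its objective is

$$J_\gamma(X)=\tfrac12\langle X,X\rangle_n-\langle A,X\rangle_n+\sum_{(i,i')}w_{ii'}\|x_i-x_{i'}\|+\gamma R(X),\tag{2.1}$$

where

$$R(X)=\sum_jR_j(X_{\cdot j}),\qquad R_j(z)=\mu\beta_j^p\Big(\sum_in_iz_i^2\Big)^{p/2}+\eta\sum_in_i|z_i|^q,$$

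with $\mu,\eta\ge0$ and $\mu+\eta>0$. Up to an additive constant, (1.1) is the case $n_i=1$, $\mu=1-\eta$. We often specify $A$ through the linear form $\langle A,\cdot\rangle_n$.

A *minimizer* always means a global minimizer. One exists because $J_\gamma$ is coercive and lower semicontinuous. The model *selects $S$ at $\gamma$* if every minimizer has $\mathcal S(X)=S$.

Setting a column to zero does not increase the fusion term. Hence every minimizer satisfies

$$\gamma R_j(X_{\cdot j})\le\sum_in_iA_{ij}X_{ij},\qquad j\in[d].\tag{2.2}$$

For $p,q<1$, this keeps nonzero columns away from zero, as in the lower bound theory of [11]. We also use

$$\big|\|a+b\|^s-\|a\|^s\big|\le\|a\|^{s-1}\|b\|\qquad(a\ne0,\ 0\le s\le1),\tag{2.3}$$

which follows from $|t^s-1|\le|t-1|$ for $t\ge0$.

### 2.2. Proximal operators

For $q\in[0,1)$ and $\lambda>0$, let

$$h_\lambda(x)=\tfrac12x^2+\lambda|x|^q,\qquad f(\lambda)=(2\lambda(1-q))^{1/(2-q)},\qquad \kappa(\lambda)=h_\lambda(f(\lambda))/f(\lambda).$$

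Then $\kappa(\lambda)$ is a positive multiple of $\lambda^{1/(2-q)}$. We omit $\lambda$ when it is clear. The first part of the next lemma is the usual thresholding rule; see [6, Section 2.2].

**Lemma 2.1.** *Let $\vartheta=(3/2)^{(1-q)/(2-q)}-1>0$.*

*1) We have $h(x)\ge\kappa|x|$. If $|y|<\kappa$, the only minimizer of $h(x)-yx$ is $0$. If $y=\kappa$, the minimizers are $0$ and $f$. If $y>\kappa$, the only minimizer is the unique $x>f$ with $h'(x)=y$.*

*2) For $x\ge f$ and $s\ge0$, we have $h(x+s)-h(x)\ge\kappa s+s^2/4$.*

*3) For $s\ge0$, we have $h(s)+s^2/4\ge(1+\vartheta)\kappa s$.*

*Proof.* The function $h(x)/x$ has its unique minimum on $(0,\infty)$ at $f$, so $h'(f)=\kappa$. On $[f,\infty)$ we have $h''\ge1-q/2\ge1/2$. For $y\ge\kappa$ and $0<x<f$,
$$h(x)-yx>(\kappa-y)x\ge h(f)-yf.$$
These facts give 1) and 2). Part 3) follows from 1) and $h_\lambda(s)+s^2/4=\frac32h_{2\lambda/3}(s)$. □

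### 2.3. Reduction to weighted models

**Definition 2.2.** A sequence of models with regularizers $R^{(\nu)}$ *approximates* a model with regularizer $R$ if the following holds. Whenever $\gamma_\nu\to\gamma>0$ and $X^{(\nu)}$ minimizes the $\nu$-th model at $\gamma_\nu$, the limit model has a minimizer $X$ at $\gamma$ such that, along a subsequence,
$$\mathcal S(X^{(\nu)})=\mathcal S(X),\qquad R^{(\nu)}(X^{(\nu)})\to R(X).$$
The objectives and regularizers of the sequence may first be divided by a fixed positive constant.

In particular, if the limit model selects $S$ at $\gamma$, so do all but finitely many models of the sequence.

**Lemma 2.3.** *Let $p,q\in[0,1)$.*

*1) If $\eta>0$, a weighted model with $\mu=0$ is approximated by the same model with $\mu\to0$.*

*2) Let $d\ge3$, $\phi>0$, and $k_0\ge3$. Consider a graph with $G$ vertices and edges in total, and an integer $N\ge C_0G^3$, where $C_0$ is an absolute constant. Every weighted model on this graph with $\mu=(1-\eta)N^{p/2-1}$ is approximated by standard instances with $N\sum_in_i$ observations.*

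*Proof.* 1) The minimizers are bounded, since their values are at most $J_\gamma(0)=0$. By lower semicontinuity, any limit point $X$ is a minimizer for $\mu=0$, and the optimal values converge. Hence the regularizer values converge. By (2.2), the nonzero columns stay away from zero, so the feature sets eventually equal $\mathcal S(X)$.

2) We replace each vertex by a block of observations, using the first three coordinates to lay out the blocks. Let $L\to\infty$.

*The points.* Label the vertices $1,2,\dots$. Take one *link* $(i,i')$, with $i<i'$, for each edge, and one link $(-i,i)$ for each vertex. Number the links $b=1,\dots,G$. For each $t=\pm i$, take the integer points of the *rod* $\{(10t,0,z):0\le z\le10G\}$. For link number $b$, with ends $t<t'$, take the integer points of the polygonal line through
$$(10t,0,10b),\quad(10t,5,10b),\quad(10t',5,10b),\quad(10t',0,10b).$$

On the link of an edge $(i,i')$, move the point $(10i+5,5,10b)$ to $(10i+4+\delta_{ii'},5,10b)$, where $\delta_{ii'}>0$ and
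$$\delta_{ii'}^2=\frac{25}{16}-\frac{\log w_{ii'}}{\phi L^2}.$$
The moved point and $(10i+4,5,10b)$ form the *contact pair* of this edge. Cut the link between them. Block $i$ receives the rods $\pm i$, the link $(-i,i)$, and the pieces of edge links attached to rod $i$. Call all points chosen so far *skeleton points*. There are $O(G^2)$ of them, each of norm $O(G)$.

Complete block $i$ to $Nn_i$ points by two *clouds* whose sizes differ by at most one. A cloud consists of equally spaced points on a segment of length $1/100$. The two centers are $(\pm10i,0,-1.1)$. The block mean is then within $O(G^3/N)$ of $z_0=(0,0,-1.1)$. Translate both clouds by a common vector of $\mathbb R^d$ so that the mean becomes $z_0+A_{i\cdot}/L$. For large $C_0$ and $L$, this vector has length at most $1/100$.

The rows of the new data matrix $\hat A$ are the vectors $L(z-z_0)$, where $z$ runs through the points, skeleton points first. Block $i$ has mean exactly $A_{i\cdot}$.

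*The graph.* We give distances before the scaling by $L$. Each skeleton point is consecutive, along rods and links, to at most three others. These lie within $5/4+o(1)$ of it, and all other skeleton points are at least $\sqrt2$ away. The only skeleton point within $\sqrt2$ of a cloud is the foot $(10t,0,0)$ of its rod. The two nearest neighbors of the foot are $(10t,0,1)$ and a cloud point. Finally, consecutive cloud points are among each other's two nearest neighbors.

Thus, whether or not the nearest-neighbor relation is symmetrized, $\mathcal E$ contains all contact pairs, and each block is connected by edges of length at most $6/5$. Points of different blocks that do not form a contact pair are at least $2$ apart.

Put $\alpha=N\exp(25\phi L^2/16)$. Then $\alpha\omega/N$ equals $w_{ii'}$ on the contact pair of $(i,i')$. It is at least $e^{cL^2}$ on the short edges connecting each block, and at most $e^{-cL^2}$ on all other edges between blocks.

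*The limit.* Let $X^{(L)}$ be a minimizer at $\gamma_L\to\gamma$. Since $\|\hat A\|=O(L)$, comparison with $0$ bounds its fusion term by $O(L^2)$. So $X^{(L)}$ is within $O(e^{-cL^2})$ of a matrix that is constant on each block. Let $\bar A$ have row $A_{i\cdot}$ throughout block $i$. Then
$$\langle\hat A_{\cdot j},X^{(L)}_{\cdot j}\rangle=\langle\bar A_{\cdot j},X^{(L)}_{\cdot j}\rangle+O(e^{-cL^2}).\tag{2.4}$$
As $\bar A$ does not depend on $L$, a second comparison with $0$ shows that $X^{(L)}$ is bounded. Pass to a subsequence with a block-constant limit $X$.

On a fixed block-constant matrix, the objective divided by $N$ tends to (2.1). Along $X^{(L)}$, the regularizer and the rest of the objective, divided by $N$, each have lower limit at least the corresponding part of (2.1) at $X$. Hence $X$ minimizes (2.1), and both parts converge.

It remains to compare feature sets. Let $r=\max\{p,q\}<1$, and let $z$ be a nonzero column of $X^{(L)}$ with $\|z\|\le1$. By (2.2), $c\|z\|^r\le CL\|z\|$, so $\|z\|\ge cL^{-1/(1-r)}$. The error in (2.4) is therefore $o(\|z\|)$. Using (2.2) again gives $c\|z\|^r\le C\|z\|$. Nonzero columns thus stay away from zero, and eventually $\mathcal S(X^{(L)})=\mathcal S(X)$. □

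## 3. Necessary conditions

The following restrictions hold for every weighted model.

**Theorem 3.1.** *Let $p,q\in[0,1]$, and let $X$ and $X'$ be minimizers at $\gamma$ and $\gamma'$, where $0<\gamma<\gamma'$.*

*1) We have $R(X')\le R(X)$. If equality holds, then $X'$ is also a minimizer at $\gamma$.*

*2) If $X'\ne0$, then $\mathcal S(X)\cap\mathcal S(X')\ne\emptyset$.*

*Proof.* Adding $J_\gamma(X)\le J_\gamma(X')$ and $J_{\gamma'}(X')\le J_{\gamma'}(X)$ proves 1).

For 2), note that $J_\gamma(X')<J_{\gamma'}(X')\le0$. The fusion term is subadditive, and the other terms are sums over columns. If the two feature sets were disjoint, then
$$J_\gamma(X+X')\le J_\gamma(X)+J_\gamma(X')<J_\gamma(X),$$
a contradiction. □

The convex models obey a further restriction. Its proof adapts the soft thresholding argument of [7].

**Proposition 3.2.** *If $p=q=1$ and (1.1) selects $\{j\}$ at $\gamma$, then it selects $\{j\}$ or $\emptyset$ at every $\gamma'>\gamma$.*

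*Proof.* Let $X$ be the minimizer at $\gamma$. There is a subgradient $P$ of the fusion term at $X$ with $X=\mathrm{Prox}_{\gamma R}(A-P)$. Put $X'=\mathrm{Prox}_{\gamma'R}(A-P)$. This operator soft-thresholds the entries and then shrinks each column. Hence $X'$ vanishes outside column $j$, and $X'_{ij}$ is a nondecreasing function of $X_{ij}$. Each row difference of $X'$ is therefore a nonnegative multiple of the same difference of $X$. So $P$ is also a subgradient at $X'$, and $X'$ is the unique minimizer at $\gamma'$. □

## 4. Realization of selection paths

This section proves the converse of Theorem 3.1(2) for GSFRC. Throughout, $q\in[0,1)$, $\eta>0$, and $\lambda=\eta\gamma$. The sets $S_1,\dots,S_m\subseteq[d]$ are nonempty and pairwise intersecting, and $S_{m+1}=\emptyset$.

### 4.1. Complete paths

We use a path graph with rapidly decreasing masses, so that each vertex in effect responds to its predecessor alone. If the predecessor is at zero, vertex $l$ selects $S_l$ until $\lambda$ reaches a threshold $\lambda_l$. Once one vertex has left zero, the shared features prevent all later vertices from adding new ones.

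Given $\gamma_0>0$, choose $\eta\gamma_0=\lambda_0<\lambda_1<\dots<\lambda_{m+1}$ so that the numbers $\kappa_l=\kappa(\lambda_l)$ satisfy
$$\kappa_{m+1}<(1+\vartheta/d)\kappa_0.\tag{4.1}$$
Put $H(x)=\sum_jh_\lambda(x_j)$ for $x\in\mathbb R^d$. For $l\in[m]$ and $\Lambda>0$, let $e_l=\mathbf 1_{S_l}/\sqrt{|S_l|}$ and
$$\psi_l(y,x)=H(x)-\kappa_l\langle\mathbf 1_{S_l},x\rangle+\Lambda\big(\|x-y\|-\langle e_l,x-y\rangle\big).$$
A *chain* is a sequence $x_0=0,x_1,\dots,x_m$ in which $x_l$ minimizes $\psi_l(x_{l-1},\cdot)$. Its *index* is the first $k$ with $x_k\ne0$, or $m+1$ if there is none.

**Lemma 4.1.** *For sufficiently large $\Lambda$, the following holds for all $\lambda\in[\lambda_0,\lambda_{m+1}]$. If a chain has index $k$, then $\lambda_{k-1}\le\lambda\le\lambda_k$, and the union of the supports of its members is $S_k$.*

*Proof.* The last term of $\psi_l(0,\cdot)$ is nonnegative and vanishes exactly on the ray $\mathbb R_+\mathbf 1_{S_l}$. The sum of the other terms has a minimizer on this ray. So the minimizers of $\psi_l(0,\cdot)$ are the vectors $t\mathbf 1_{S_l}$, where $t$ minimizes $h_\lambda(t)-\kappa_lt$. Lemma 2.1 now gives $\lambda_{k-1}\le\lambda\le\lambda_k$. If $k\le m$, it also gives $x_k=t\mathbf 1_{S_k}$ with $t\ge f(\lambda)$.

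Suppose that the assertion on supports fails along a sequence $\Lambda\to\infty$. We may assume that $k\le m$ is fixed and $\lambda\to\lambda^*$. Passing to subsequences, we prove by induction on $l\ge k$ that $x_l$ is supported in $S_k$ and converges to a vector whose entries on $S_k$ are at least $f(\lambda^*)$. This gives a contradiction. The case $l=k$ has been shown.

For $l>k$, put $y=x_{l-1}$, $u=x_l-y$, and
$$\Psi=H(y+u)-H(y)-\kappa_l\langle\mathbf 1_{S_l},u\rangle.$$
Comparison of $x_l$ with $y$, and then (2.3), give
$$\Psi+\Lambda(\|u\|-\langle e_l,u\rangle)\le0,\qquad \Psi\ge\tfrac12\|u\|^2-C\|u\|+\lambda\sum_{j\notin S_k}|u_j|^q.\tag{4.2}$$
Hence $u$ is bounded and $u=s(\mathbf 1_{S_l}+o(1))$, where $s=\|u\|/\sqrt{|S_l|}$. We may assume $s\to s^*\ge0$.

If $S_l\subseteq S_k$, deleting a nonzero entry of $x_l$ outside $S_k$ would decrease $\psi_l$. So $x_l$ is supported in $S_k$. The limit of $u$ is nonnegative, which completes this case.

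If $S_l\not\subseteq S_k$, we show that eventually $u=0$. Otherwise assume $s>0$ throughout. If $s^*=0$, then (4.2) gives $\Psi\ge cs^q-Cs>0$, which is impossible. If $s^*>0$, we use that both $S_l\cap S_k$ and $S_l\setminus S_k$ are nonempty. With $h$ and $\kappa$ taken at $\lambda^*$, Lemma 2.1 and (4.1) yield
$$\begin{aligned}\liminf\Psi&\ge|S_l\cap S_k|\big(\kappa s^*+(s^*)^2/4\big)+|S_l\setminus S_k|\,h(s^*)-\kappa_l|S_l|s^*\\&\ge s^*\big(\vartheta\kappa-|S_l|(\kappa_l-\kappa)\big)>0.\end{aligned}$$
This again contradicts (4.2). □

The next notion lets us perturb a model without creating extra transitions near its breakpoints.

**Definition 4.2.** A model has a *staircase* if there are numbers $\infty=\rho_0>\rho_1>\dots>\rho_m>\rho_{m+1}=-\infty$ with the following properties.

(i) Every minimizer $X$ at every $\gamma\ge\gamma_0$ has a *type* $k\in[m+1]$, meaning that $\mathcal S(X)=S_k$ and $\rho_k<R(X)<\rho_{k-1}$.

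(ii) For each $k\in[m+1]$, there are at least two values $\gamma>\gamma_0$ at which all minimizers have type $k$.

**Theorem 4.3.** *Fix $d\ge3$, $p,q\in[0,1)$, $\eta\in(0,1]$, $\beta_j>0$, $\phi>0$, $k_0\ge3$, and $\gamma_0>0$. For arbitrary nonempty sets $S_1,\dots,S_m\subseteq[d]$, the following are equivalent.*

*1) The sets intersect pairwise.*

*2) Some instance of (1.1), with arbitrary fusion weights, has minimizers with feature sets $S_1,\dots,S_m$ at strictly increasing values of $\gamma$.*

*3) There are data $A$, a value of $\alpha$, and numbers $\gamma_0<\gamma_1<\dots<\gamma_m$ such that the standard instance selects $S_k$ at every $\gamma\in(\gamma_{k-1},\gamma_k)$, for each $k\in[m]$, and selects $\emptyset$ at every $\gamma>\gamma_m$.*

*Proof.* Clearly 3) implies 2), and 2) implies 1) by Theorem 3.1. Assume 1), and fix $\Lambda$ as in Lemma 4.1.

*Step 1: a weighted model with a staircase.* For a large integer $M$, take the path on $0,\dots,m$. Give vertex $l$ the mass $M^{m-l}$ and edge $(l-1,l)$ the weight $\Lambda M^{m-l}$. Let $\mu=0$ and
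$$A_{l\cdot}=\kappa_l\mathbf 1_{S_l}+\Lambda e_l-\Lambda e_{l+1}/M,$$
where $S_0=\emptyset$ and $e_0=e_{m+1}=0$. These data are bounded in $M$, and
$$J_\gamma(X)=M^mH(x_0)+\sum_{l=1}^mM^{m-l}\psi_l(x_{l-1},x_l).$$

Consider minimizers $X$ along any sequence with $M\to\infty$ and $\lambda\to\lambda^*\in[\lambda_0,\lambda_{m+1}]$. We have $\psi_l(y,x)\ge\|x\|^2/4-C$, so comparison with $0$ gives $x_0\to0$. Replacing $x_l,\dots,x_m$ by a fixed vector $x$ gives
$$\psi_l(x_{l-1},x_l)\le\psi_l(x_{l-1},x)+O(1/M).$$
By induction on $l$ and lower semicontinuity, a subsequence converges to a chain $X^*$ at $\lambda^*$. Let $k$ be its index.

In (2.2), an entry tending to zero eventually contributes at most half as much to the right side as to the left side. Therefore
$$\sum_lM^{m-l}|X_{lj}|^q\le C\sum_{l:\,X^*_{lj}\ne0}M^{m-l}.$$
By Lemma 4.1, eventually $\mathcal S(X)=S_k$. If $k\le m$, we also get $cM^{m-k}\le R(X)\le CM^{m-k}$.

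Put $\rho_k=M^{m-k-1/2}$ for $k\in[m]$. Since the sequence was arbitrary, (i) holds for all $\lambda\in[\lambda_0,\lambda_{m+1}]$ once $M$ is large. Property (ii) follows by fixing two values of $\lambda$ in each interval $(\lambda_{k-1},\lambda_k)$. For $\lambda>\lambda_{m+1}$, zero is the only minimizer by Theorem 3.1(2). So the model has a staircase.

*Step 2: a standard instance with a staircase.* If a sequence approximates a model with a staircase, its members eventually have one. Indeed, (ii) passes to them directly. In particular, zero is their only minimizer at some fixed $\bar\gamma$, and hence beyond it. A failure of (i) on the compact interval $[\gamma_0,\bar\gamma]$ for infinitely many members would contradict Definition 2.2.

By Lemma 2.3(1), the staircase therefore persists for $\mu=(1-\eta)N^{p/2-1}$ with $N$ large. By Lemma 2.3(2), it passes to a standard instance.

*Step 3: the breakpoints.* By Theorem 3.1(1), types are nondecreasing in $\gamma$. Let $\gamma_k$ be the supremum of the values at which some minimizer has type at most $k$. By (ii), we have $\gamma_0<\gamma_1<\dots<\gamma_m<\infty$. These numbers satisfy 3). □

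For example, the numbers of selected features can be $1,d,1,d,\dots$ for any finite number of steps. The path can also cycle repeatedly through $\{1,2\},\{2,3\},\{1,3\}$, so that no feature is always selected. The theorem does not extend to $p=q=1$, by Proposition 3.2. Nor does it extend to $\eta=p=0$, where Theorem 3.1(1) makes the number of features nonincreasing.

### 4.2. Prescribed grids

Condition (4.1) puts all transitions in a short interval. A second construction shows that a coarse grid does not avoid the phenomenon.

The *triangle graph* has vertices $v_0,\dots,v_m,v_1',\dots,v_m'$. Its edges are the sides of the triangles $v_{l-1}v_l'v_l$, $l\in[m]$. Let $U_l=\{v_l\}\cup\{v_i,v_i':i>l\}$. As linear coordinates for $X$, we use $x_{v_0}$ and
$$u_l=(x_{v_l'}-x_{v_{l-1}},\ x_{v_l}-x_{v_{l-1}})\in\mathbb R^{2d},\qquad l\in[m].$$
If all edge weights equal $\Lambda$, the fusion term is $\Lambda\sum_l\pi(u_l)$, where $\pi(a,b)=\|a\|+\|b\|+\|b-a\|$ is the perimeter. For a pair $\zeta$ of linearly independent vectors, put
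$$\Delta_\zeta(u)=\pi(u)-\langle\nabla\pi(\zeta),u\rangle.$$
The next lemma uses the fact that the directions of the sides determine a triangle up to translation and scale, the simplest case of rigidity for parallel drawings [12].

**Lemma 4.4.** *The function $\Delta_\zeta$ is nonnegative and vanishes exactly on $\mathbb R_+\zeta$. If $\ell$ is a linear form with $\ell(\zeta)>0$, then $\ell+C\Delta_\zeta\ge c\pi$ for some $c,C>0$.*

*Proof.* Each side $a$ of $u$ contributes $\|a\|-\langle e_a,a\rangle$, where $e_a$ is the unit direction of the corresponding side of $\zeta$. All three contributions vanish exactly when each side is a nonnegative multiple of the corresponding side. By linear independence, the three multiples then agree.

On the compact set $\{\pi=1\}$, the form $\ell$ has a positive lower bound near $\zeta/\pi(\zeta)$, and $\Delta_\zeta$ has one elsewhere. Homogeneity finishes the proof. □

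**Theorem 4.5.** *Fix $d,p,q,\eta,\beta_j,\phi,k_0$ as in Theorem 4.3, and any grid $0<\gamma_1<\dots<\gamma_m$. If $S_1,\dots,S_m$ intersect pairwise and $|S_k|\ge2$ for all $k$, then some standard instance selects $S_k$ at $\gamma_k$ for every $k$.*

*Proof.* By Lemma 2.3, it suffices to construct a weighted model with $\mu=0$. We use the triangle graph. Let $h_k,f_k,\kappa_k$ now correspond to $\lambda=\eta\gamma_k$, and choose
$$0<\sigma_1<\kappa_1<\sigma_2<\dots<\kappa_m<\sigma_{m+1}.$$
Choose a vector $z_k$ with support $S_k$, not parallel to $\mathbf 1_{S_k}$, such that $z_{kj}>f_k$ and $h_k'(z_{kj})<\sigma_{k+1}$ for $j\in S_k$. This is possible because $|S_k|\ge2$ and $h_k'(f_k)=\kappa_k$.

For a number $t_k>f_k$ to be chosen, let $X^k$ have row $z_k$ at $v_k'$, rows $t_k\mathbf 1_{S_k}$ on $U_k$, and zero rows elsewhere. Its only nonzero coordinate is $u_k=\zeta_k:=(z_k,t_k\mathbf 1_{S_k})$. For $i\ne v_0$, define
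$$Y^k_{ij}=\begin{cases}h_k'(X^k_{ij}),&X^k_{ij}>0,\\ \sigma_k,&X^k_{ij}=0.\end{cases}$$
We arrange that
$$\langle Y^k-Y^l,X^l\rangle_n>0\qquad\text{for all }k\ne l.\tag{4.3}$$
Only the rows in $\{v_l'\}\cup U_l$ enter this expression. Give $v_1,\dots,v_m$ unit mass. For $l=m,m-1,\dots,1$, make the following two choices in order.

- Choose $t_l$ large. For $k>l$, row $v_m$ and a feature in $S_l\cap S_k$ give $\langle Y^l,X^k\rangle_n\ge t_lt_k$, since all terms are nonnegative. For large $t_l$, this exceeds $\langle Y^k,X^k\rangle_n$, which is already fixed.
- Choose the mass of $v_l'$ large. For $k>l$ and $j\in S_l$, the entry of $Y^k-Y^l$ in row $v_l'$ and column $j$ is $\sigma_k-h_l'(z_{lj})>0$. The contributions of the other rows to $\langle Y^k-Y^l,X^l\rangle_n$ are already fixed.

Later choices do not affect these inequalities, so (4.3) holds.

Define row $v_0$ of $Y^k$ by $\sum_in_iY^k_{i\cdot}=0$. Take the mass of $v_0$ so large that all entries of these rows are smaller than $\kappa_1$ in modulus. By Lemma 2.1, each $X^k_{ij}$ is the unique minimizer of $h_k(x)-Y^k_{ij}x$.

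The form $\langle Y^k,X\rangle_n$ does not depend on the coordinate $x_{v_0}$. It therefore equals $\sum_l\ell^k_l(u_l)$ for some linear forms $\ell^k_l$, and (4.3) says that $(\ell^k_l-\ell^l_l)(\zeta_l)>0$. Give all edges the weight $\Lambda$, and define the data by
$$\langle A,X\rangle_n=\sum_l\big(\Lambda\langle\nabla\pi(\zeta_l),u_l\rangle+\ell^l_l(u_l)\big).$$
Then, for each $k$,
$$J_{\gamma_k}(X)=\sum_{i,j}n_i\big(h_k(X_{ij})-Y^k_{ij}X_{ij}\big)+\sum_l\big(\Lambda\Delta_{\zeta_l}+\ell^k_l-\ell^l_l\big)(u_l).$$
For large $\Lambda$, Lemma 4.4 shows that every term of the second sum is nonnegative. This sum vanishes at $X^k$, which is the unique minimizer of the first sum. So $X^k$ is the unique minimizer at $\gamma_k$, and $\mathcal S(X^k)=S_k$. □

## 5. Complexity analysis

The constructions above use many observations. This section determines when polynomially many observations can produce exponentially many feature sets. We begin with a doubling argument in the spirit of [8, 10].

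For variables $y_0,s_1,\dots,s_m$, put $y_l=y_0+s_1+\dots+s_l$ and
$$Q_\theta=y_0^2-\theta y_0+\sum_{l=1}^m\Big(\tfrac12y_l^2+\tfrac18(y_{l-1}+y_l)^2-b_ls_l\Big).\tag{5.1}$$
A minimizer over $s\ge0$ has *strict pattern* $I\subseteq[m]$ if $s_l>0$ for $l\in I$, while the partial derivative in $s_l$ is positive for $l\notin I$.

**Lemma 5.1.** *There are $b_1,\dots,b_m$ such that every $I\subseteq[m]$ is the strict pattern of the minimizer of $Q_\theta$ for some $\theta=\theta_I$.*

*Proof.* We have
$$\frac{\partial Q_\theta}{\partial s_l}=\tfrac14(y_{l-1}+y_l)+F_l-b_l,\qquad F_l=\sum_{i\ge l}y_i+\tfrac12\sum_{i>l}(y_{i-1}+y_i).$$
Start with $y_m=0$. Suppose that a tail $(y_l,\dots,y_m)$ has been chosen for each pattern on $\{l+1,\dots,m\}$. Choose $b_l$ smaller than $y_l/2+F_l$ for all these tails.

Each tail now has two extensions. The choice $y_{l-1}=y_l$ gives $s_l=0$ and a positive derivative. The choice $y_{l-1}=4(b_l-F_l)-y_l$ gives $s_l>0$ and a zero derivative.

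After reaching $y_0$, choose $\theta$ separately for each sequence so that $\partial Q_\theta/\partial y_0=0$. The KKT conditions of the strongly convex problem then hold. □

**Theorem 5.2.** *Fix $d\ge3$, $p,q\in[0,1]$, $\eta\in[0,1]$, and $\beta_j>0$. Let $\gamma$ range over $(0,\infty)$.*

*1) Every instance of (1.1) selects at most $2^{d-1}$ nonempty sets. If $(1-\eta)p=\eta q=0$, it selects at most $(d+1)(nd+1)$ sets.*

*2) If $(1-\eta)p+\eta q>0$, some instance with $2d-2$ observations, on a graph with $\omega\equiv1$, selects all $2^{d-2}$ sets that contain $\{1,2\}$.*

*3) If $(1-\eta)p+\eta q>0$ and $p,q<1$, then for every $\phi>0$ and $k_0\ge3$, some standard instance with $O(d^4)$ observations selects all these sets.*

*Proof.* By Theorem 3.1(2), the nonempty selected sets contain no complementary pair. By Theorem 3.1(1), different selected sets have different regularizer values. If $(1-\eta)p=\eta q=0$, this value depends only on the numbers of nonzero columns and entries. This proves 1).

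For the rest, let $\mu\ge0$ be arbitrary with $\mu p+\eta q>0$. We construct a weighted model with $2d-2$ unit masses and equal edge weights that selects the required sets. Its graph has $O(d)$ edges and does not depend on $\mu$. Taking $\mu=1-\eta$ proves 2). Taking $\mu=(1-\eta)N^{p/2-1}$ with $N=O(d^3)$ and applying Lemma 2.3(2) proves 3).

Let $m=d-2$. Take the triangle graph and join one more vertex $o$ to $v_0$. This adds the coordinate $u_0=x_{v_0}-x_o$. Features $1$ and $2$ will simulate (5.1), and feature $l+2$ will record whether $s_l>0$.

*Step 1: a limit problem.* Let $r\in(0,1]$ be the largest exponent that has a positive coefficient in $R$. Let $R^\infty$ be the part of $R_1+R_2$ of degree $r$. For a unit vector $e=(e_1,e_2,0,\dots,0)$ with $e_1,e_2>0$, let $\bar X$ have row $-e$ at $o$ and rows $e$ elsewhere.

The gradient $Z=\nabla R^\infty(\bar X)$ has row $-z$ at $o$ and rows $z$ elsewhere. Here
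$$z=(C_1e_1^{r-1},C_2e_2^{r-1},0,\dots,0),$$
and $C_1,C_2>0$ do not depend on $e$. Choose $e$ so that $z$ is not parallel to $e$. Let $e^\perp$ be the unit vector orthogonal to $e$, in the plane of the first two features, with $\bar z:=\langle z,e^\perp\rangle>0$.

Put $\zeta=(\frac12e^\perp+\varepsilon e,\ e^\perp)$. Let $\mathcal T$ be the cone of matrices $W$ with $u_0\in\mathbb Re$ and $u_l=s_l\zeta$, $s_l\ge0$, for $l\in[m]$. Take $b_1,\dots,b_m$ from Lemma 5.1 and $b_0<\min_I\theta_I$. Define $B$ by
$$\langle B,W\rangle=b_0\langle W_{v_0\cdot},e^\perp\rangle+\sum_lb_l\langle W_{v_l\cdot}-W_{v_{l-1}\cdot},e^\perp\rangle.$$
For $g>0$, consider
$$\min_{W\in\mathcal T}\ \Phi^*(W):=\tfrac12\|W\|^2-\langle B,W\rangle+g\langle Z,W\rangle.\tag{5.2}$$

When $\varepsilon=0$, the components along $e^\perp$ decouple from the others. With $y_l=\langle W_{v_l\cdot},e^\perp\rangle+g\bar z$, their objective is (5.1) with $\theta=b_0+2g\bar z$, up to a constant. Hence every $I\subseteq[m]$ is the strict pattern for some $g=g_I>0$.

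In the parameters of $\mathcal T$, problem (5.2) is strongly convex and depends continuously on $\varepsilon$. So these finitely many strict patterns persist for a small $\varepsilon>0$, which we now fix. Write $\Delta=\Delta_\zeta$. For a given $I$, let $W^*$ be the minimizer at $g=g_I$. Its columns $3,\dots,d$ vanish.

*Step 2: the instance.* Let $\sigma\to0$, and set
$$T=\sigma^{-2/r},\qquad K=\sigma T,\qquad\delta=\sigma^{1/4}.$$
Give every edge the weight $K^3$. Let $\tau_l(X)=X_{v_l,l+2}-X_{v_{l-1},l+2}$, and define the data by
$$\langle A,X\rangle=\langle T\bar X+KB,X\rangle+K^3\langle e,u_0(X)\rangle+\sum_l\big(K^3\langle\nabla\pi(\zeta),u_l(X)\rangle+\delta K^2\tau_l(X)\big).$$
These data do not depend on $I$. We show that, for small $\sigma$, the model selects $\{1,2\}\cup\{l+2:l\in I\}$ at $\gamma=g\sigma K^2$, where $g=g_I$.

Substitute $X=T\bar X+KW$. From now on, $u_l$ and $\tau_l$ refer to $W$. Up to a constant, $J_\gamma/K^2$ becomes
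$$E(W)=\Phi(W)+K^2\Delta_0(2e/\sigma+u_0)+\sum_l\big(K^2\Delta(u_l)-\delta K\tau_l\big)+g\sigma\sum_{j\ge3}R_j(KW_{\cdot j}),$$
where $\Delta_0(a)=\|a\|-\langle e,a\rangle$ and
$$\Phi(W)=\tfrac12\|W\|^2-\langle B,W\rangle+g\sigma\sum_{j\le2}\Big(R_j\big(T(\bar X+\sigma W)_{\cdot j}\big)-R_j(T\bar X_{\cdot j})\Big).$$
Since $\sigma^2T^r=1$, inequality (2.3) gives $\Phi(W)\ge\frac12\|W\|^2-C\|W\|$. The first two columns of $\bar X$ have no zero entries, so $\Phi\to\Phi^*$ in $C^1$ on bounded sets.

*Step 3: convergence of minimizers.* For a unit vector $e'$ and any vector $a$,
$$\operatorname{dist}(a,\mathbb Re')^2\le2\|a\|\big(\|a\|-\langle e',a\rangle\big).\tag{5.3}$$
Let $u_l^\circ$ be $u_l$ with features $1$ and $2$ set to zero. Apply (5.3) to the three sides of the triangle and use $\sqrt{2xy}\le x+y$. This gives
$$K|\tau_l|\le K\pi(u_l^\circ)\le\pi(u_l)+K^2\Delta(u_l).\tag{5.4}$$
For $\delta\le1/2$, it follows that
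$$E(W)\ge\Phi(W)-\delta\sum_l\pi(u_l)+K^2\Delta_0(2e/\sigma+u_0)+\tfrac12K^2\sum_l\Delta(u_l).$$

Let $W$ minimize $E$. As $E(0)=0$, the matrix $W$ and the last two terms above are bounded. Hence $\Delta(u_l)\to0$. Since $\sigma K^2=\sigma^{3-4/r}\to\infty$, (5.3) also gives $\operatorname{dist}(u_0,\mathbb Re)\to0$. So every limit point of $W$ lies in $\mathcal T$. Moreover, $E(W)\le E(W^*)\to\Phi^*(W^*)$. Uniqueness in (5.2) yields $W\to W^*$. In particular, columns $1$ and $2$ of $X$ are nonzero.

*Step 4: feature $l+2$ is selected for $l\in I$.* The sides of $u_l$ have lengths bounded away from zero. Suppose that column $l+2$ of $W$ vanishes, and give it the value $t/K$ on $U_l$, where $0<t\le1$. Only two edges change length, each by $O(t^2/K^2)$. Hence $E$ changes by at most
$$Ct^2-\delta t+C\sigma.$$
At $t=\delta/(2C)$, this equals $-\sqrt\sigma/(4C)+C\sigma$, which is negative for small $\sigma$. This contradicts minimality.

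*Step 5: feature $l+2$ is not selected for $l\notin I$.* Put $\varrho(t)=\mu t^p+\eta t^q$ and $t'=K\pi(u_l^\circ)$. Obtain $W'$ from $W$ by replacing the coordinate $u_l$ by $0$. Both matrices tend to $W^*$, so
$$\Phi(W)-\Phi(W')=\ell(u_l)+o(\pi(u_l)),$$
where $\ell$ is the derivative of $\Phi^*$ in $u_l$ at $W^*$. Strictness of the pattern means that $\ell(\zeta)>0$.

Each $R_j$ is subadditive, and the entries of $K(W-W')$ in columns $j\ge3$ are at most $t'$ in modulus. So the last sum in $E$, with its factor $g\sigma$, changes by at most $C\sigma\varrho(t')$. Lemma 4.4 and (5.4) give, for small $\sigma$,
$$0\ge E(W)-E(W')\ge c\big(\pi(u_l)+K^2\Delta(u_l)\big)-C\sigma\varrho(t')\ge ct'-C\sigma\varrho(t').\tag{5.5}$$

Suppose that column $j=l+2$ of $W$ is nonzero, and put $t=K\tau_l$. Deleting this column strictly decreases $\Phi$ and increases none of the terms $\Delta_0$ and $\Delta$. Hence
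$$g\sigma R_j(KW_{\cdot j})<\delta t.$$
In particular, $0<t\le t'$. Some entry of $KW_{\cdot j}$ has modulus at least $t/2$, so $R_j(KW_{\cdot j})\ge c\varrho(t)$. Since $\varrho(x)/x$ is nonincreasing, (5.5) now gives
$$c\le\frac{\sigma\varrho(t')}{t'}\le\frac{\sigma\varrho(t)}{t}\le C\delta,$$
which is false for small $\sigma$.

There are finitely many sets $I$, so one value of $\sigma$ works for all of them. □

## 6. Conclusions

For global minimizers of GSFRC with $d\ge3$ and $\eta>0$, pairwise intersection is the only general restriction on the sequence of nonempty selected sets. This remains true with the conventional nearest-neighbor weights. A proof of the monotone behavior seen in experiments must therefore use assumptions on the data or on $\alpha$. Moreover, unless the regularizer only counts nonzeros, listing all selected sets can require exponentially many outputs on instances with polynomially many observations.

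The constructions are worst cases with widely separated scales. They do not describe the KKT points returned by a particular algorithm, or procedures that update the weights as $\gamma$ changes. Three questions remain open: the characterization for $\eta=0$, whether Theorem 4.5 extends to singletons, and whether uniform weights on the complete graph impose further restrictions.
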